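# СКОРОСТЬ СХОДИМОСТИ 3-ПОРОГОВОГО АЛГОРИТМА ДЛЯ НЕВЫПУКЛЫХ ℓ₃-КУБИЧЕСКИХ ПОДЗАДАЧ

Claude

*Autonomous unpublished manuscript*

Найдена асимптотическая скорость сходимости 3-порогового алгоритма для подзадачи с произвольной симметричной матрицей $H$ порядка $n$. Шаги выбираются заранее из отрезка, лежащего в $(0,1/\|H\|)$. Для почти каждой начальной точки итерации сходятся к стационарной точке второго порядка либо линейно, либо с погрешностью точного порядка $1/j$. Для нулевой начальной точки наихудший показатель скорости равен $2^{-\Theta(n)}$.

**Ключевые слова:** кубическая регуляризация; пороговый алгоритм; скорость сходимости.

# THE CONVERGENCE RATE OF THE 3-THRESHOLDING ALGORITHM FOR NONCONVEX ℓ₃-CUBIC SUBPROBLEMS

The asymptotic rate of the 3-thresholding algorithm is determined for the $\ell_3$-cubic subproblem with an arbitrary symmetric $n\times n$ matrix $H$. The step sizes are fixed in advance in a compact subinterval of $(0,1/\|H\|)$. For every subproblem and almost every initial point, the iterates converge to a second-order stationary point, either linearly or with an error of exact order $1/j$. This can be faster than the rate given by the Łojasiewicz exponent of the limit. From the initial point zero, the worst-case exponent of the rate is only $2^{-\Theta(n)}$. For the regularizer $\|s\|_p^p$ with $p>2$, a dimension-independent exponent holds from almost every initial point if and only if $p\le 3$.

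**Keywords:** Cubic regularization; Thresholding algorithm; Convergence rate; $\ell_3$ norm.

## 1. Introduction

The $\ell_3$-cubic regularization method of Pang Tai and Bo Yu [1] computes its steps from the subproblem

$$\min_{s\in\mathbb R^n}\Big\{C(s)\triangleq g^\top s+\tfrac12 s^\top Hs+\tfrac{\omega}{6}\|s\|_3^3\Big\},\tag{1}$$

where $\omega>0$ and $H$ is symmetric and possibly indefinite. The subproblem is treated by the 3-thresholding algorithm, a proximal gradient iteration in closed form. No rate for this iteration is given in [1]. We ask whether it has a rate whose exponent is independent of $n$, without any convexity or nondegeneracy assumption.

For the Euclidean model of Nesterov and Polyak [2], Carmon and Duchi [3] showed that gradient descent from zero finds the global minimizer outside the hard case, and gave rates. For the trust region subproblem, Jiang and Li [4] obtained the Łojasiewicz exponents $1/2$ and $3/4$ at global solutions. Both analyses depend on the Euclidean norm. If $H\succeq0$, then (1) has cubic growth, and the convex theory [5] gives the error $O(1/j)$ after $j$ iterations. For indefinite $H$, the best general bound that we know combines the Łojasiewicz method [6, 7] with the estimate of D'Acunto and Kurdyka [8]:

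$$\|s^j-s^*\|=O\big(j^{-1/(3\cdot 6^{n-1}-2)}\big).\tag{2}$$

Furthermore, Choi and Hung [9], building on Kurdyka, Mostowski and Parusiński [10], proved that a convergent analytic gradient flow approaches its limit exponentially or like $t^{-1/(l-2)}$, for some rational $l\ge3$. Ahmadi and Zhang [11] described the second-order points and local minimizers of cubic polynomials.

We improve (2) to the convex rate $O(1/j)$ for almost every initial point. We also show that from $s^0=0$ the exponent can be exponentially small in $n$. All rates are asymptotic, with constants that depend on the data, the steps and the initial point. The limit need not be a minimizer.

Section 2 recalls the algorithm and its convergence. Section 3 treats almost every initial point and Section 4 the zero initial point. Sharpness results are in Section 5, and Section 6 concludes.

## 2. The 3-thresholding algorithm and its convergence

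In this section, we collect the standard facts that are needed later. We allow any $p>2$ and put

$$C(s)=g^\top s+\tfrac12s^\top Hs+R(s),\qquad R(s)=\sum_{i=1}^n\phi(s_i),\qquad \phi(t)=\frac{\omega|t|^p}{p(p-1)}.\tag{3}$$

The case $p=3$ is (1). Unmarked norms are Euclidean or spectral, and $a_j\asymp b_j$ means that $a_j/b_j$ eventually lies between two positive constants. A *second-order point* is a stationary point with positive semidefinite Hessian.

> **Algorithm 1** (thresholding)
>
> **Input:** $s^0$ and steps $\mu_j\in[\underline\mu,\bar\mu]$ independent of $s^0$, where $\underline\mu>0$ and $\bar\mu\|H\|<1$.
>
> For $j=0,1,\dots$, do
> 1. Compute $z=s^j-\mu_j(g+Hs^j)$.
> 2. Solve $s^{j+1}+\mu_j\nabla R(s^{j+1})=z$. For $p=3$ this gives $s_i^{j+1}=\operatorname{sign}(z_i)\big(\sqrt{1+2\omega\mu_j|z_i|}-1\big)/(\omega\mu_j)$.

The map $\Phi_j:s^j\mapsto s^{j+1}$ is a $C^1$ diffeomorphism of $\mathbb R^n$. The iteration is equivalent to

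$$B_j(s^{j+1}-s^j)=-\mu_j\nabla C(s^j),\qquad B_j=I+\mu_j\int_0^1\nabla^2R\big(s^j+\tau(s^{j+1}-s^j)\big)\,d\tau.\tag{4}$$

Convexity of $R$ gives $C(s^j)-C(s^{j+1})\ge\|s^{j+1}-s^j\|^2/(2\mu_j)$. Since $C$ is coercive, $s^j$ and $B_j$ are bounded. Hence, for some $\kappa>0$,

$$\|\nabla C(s^j)\|\,\|s^{j+1}-s^j\|+\|\nabla C(s^j)\|^2\le\kappa\big(C(s^j)-C(s^{j+1})\big).\tag{5}$$

For rational $p$, the function $C$ is semialgebraic. For every $p$, it is definable in a polynomially bounded o-minimal structure. In such a structure curve selection holds, and a positive definable function of $r$ is $C^1$ for small $r>0$ and asymptotic to some $ar^l$ with $a>0$ [12]. Near each point $s^*$, the Łojasiewicz inequality

$$(C(s)-C(s^*))^\theta\le c\|\nabla C(s)\|\quad\text{whenever }C(s)>C(s^*)\tag{6}$$

holds with some $\theta<1$ [13]. Consequently $s^j$ converges to a stationary point $s^*$ [7].

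Put $E_j=C(s^j)-C(s^*)$ and $\Lambda_j=\sum_{i\ge j}\|s^{i+1}-s^i\|\ge\|s^j-s^*\|$. We assume $E_j>0$ for all $j$, since otherwise the sequence is eventually constant. By concavity,

$$\sum_{i\ge j}E_i^{\beta-1}(E_i-E_{i+1})\le E_j^\beta/\beta,\qquad 0<\beta\le1.\tag{7}$$

Suppose that (6) holds at $s^j$ for all large $j$, with $\theta\in(1/2,1)$. Then (5) gives $E_j-E_{j+1}\ge c'E_j^{2\theta}$, and (5) and (7) bound the length. As in [6], we obtain

$$E_j=O(j^{-1/(2\theta-1)}),\qquad \Lambda_j=O(E_j^{1-\theta}).\tag{8}$$

A cubic polynomial satisfies (6) with $\theta=1-1/(3\cdot6^{n-1})$ [8]. For $p=3$, applying this on each closed orthant proves (2).

At a stationary point $s^*$, put $M=\nabla^2C(s^*)$ and $q(h)=h^\top Mh$. The Jacobian of $\Phi_j$ at $s^*$ is $A_j=I-D_jM$, where $D_j=(\mu_j^{-1}I+\nabla^2R(s^*))^{-1}$. Since $M\preceq D_j^{-1}$,

$$q(A_jh)\le q(h)-(Mh)^\top D_jMh\le q(h)-c\|Mh\|^2,\tag{9}$$

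with $c>0$ independent of $j$.

The following lemma is a version of the saddle avoidance theorem of Lee et al. [14]. We include a proof because the steps vary.

**Lemma 1:** For almost every $s^0$, the limit $s^*$ is a second-order point.

*Proof.* Let $s^*$ be stationary, with $Me=-\lambda e$, $e\ne0$ and $\lambda>0$. Put $q_\eta(h)=q(h)+\eta\|h\|^2$, where $0<\eta<\lambda$. If $q_\eta(h)<0$, then $\eta\|h\|^2\le\|M^\dagger\|\|Mh\|^2$, where $M^\dagger$ is the pseudoinverse. Therefore $\eta(\|A_jh\|^2-\|h\|^2)=O(\sqrt\eta)\|Mh\|^2$. For a small fixed $\eta$, (9) gives $q_\eta(A_jh)\le q_\eta(h)-c'\|h\|^2$ for these $h$.

The Jacobian of $\Phi_j$ at $s$ tends to $A_j$ as $s\to s^*$, uniformly in $j$. So there are a closed ball $U$ about $s^*$ and $c''>0$ such that

$$q_\eta(\Phi_j(s)-\Phi_j(s'))\le(1+c'')\,q_\eta(s-s')\quad\text{if } s,s'\in U \text{ and } q_\eta(s-s')<0.$$

Thus two orbits that stay in $U$ from time $J$ on cannot differ at time $J$ by a nonzero multiple of $e$. By Fubini's theorem, the closed set of such points $s^J$ is null. So is the corresponding set of initial points. It remains to take the union over $J$ and over countably many balls whose interiors cover the stationary points that are not second-order. ∎

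## 3. The rate of convergence from almost every initial point

In this section, $2<p\le3$, the point $s^*$ is second-order, and $E(d)=C(s^*+d)-C(s^*)$. Inequality (6) with $\theta=2/3$ would give the desired rate, but it can fail (Theorem 5). We prove that it nevertheless holds along the iterates. The first step is an inequality of Euler type.

**Lemma 2:** For all small $d$, we have $d^\top\nabla E(d)\le3E(d)$.

*Proof.* Suppose $|d_i|\le|s_i^*|$ whenever $s_i^*\ne0$. The function

$$h(\tau)=d^\top\nabla^2E(\tau d)\,d=d^\top Hd+\omega\sum_i|s_i^*+\tau d_i|^{p-2}d_i^2$$

is concave on $[0,1]$, and $h(0)\ge0$. Hence $h(\tau)/\tau$ is nonincreasing. By Taylor's formula and $\int_0^1(2-3\tau)\tau\,d\tau=0$,

$$3E(d)-d^\top\nabla E(d)=\int_0^1(2-3\tau)h(\tau)\,d\tau=\int_0^1(2-3\tau)\,\tau\Big[\frac{h(\tau)}\tau-\frac{h(2/3)}{2/3}\Big]d\tau\ge0.\qquad∎$$

The next lemma is the Łojasiewicz inequality with exponent $2/3$, up to a term with an arbitrarily small coefficient. The idea of comparing $d^\top\nabla E$ with $E$ along curves comes from [10].

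**Lemma 3:** For every $\delta>0$ there is $K>0$ such that, for all small $d$ with $E(d)>0$,

$$E(d)\le\big(\delta\|d\|+KE(d)^{1/3}\big)\|\nabla E(d)\|.\tag{10}$$

*Proof.* Otherwise, the origin is in the closure of the definable set of pairs $(d,\tau)$ with

$$0<\|d\|\le\tau,\qquad E(d)>0,\qquad E(d)>\big(\delta\|d\|+E(d)^{1/3}/\tau\big)\|\nabla E(d)\|.$$

Select a definable curve in this set that tends to the origin, and parametrize it by $r=\|d\|$. Write $d(r)=r\vartheta(r)$. Since $\vartheta$ is bounded and definable, $r\vartheta'(r)\to0$. The function $e(r)=E(d(r))$ satisfies $e\sim ar^l$ and $re'/e\to l$, with $a,l>0$.

On the curve, $r\|\nabla E\|<e/\delta$. Lemma 2 therefore gives

$$re'=d^\top\nabla E+o(r\|\nabla E\|)\le(3+o(1))\,e.$$

Thus $l\le3$, and $e^{1/3}\ge cr$ for some $c>0$. Since $\|d'(r)\|\to1$, we also have $r\|\nabla E\|\ge(l-o(1))e$. Hence $e^{1/3}\|\nabla E\|\ge(cl-o(1))e$. This contradicts $e^{1/3}\|\nabla E\|<\tau e$, because $\tau\to0$. ∎

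We can now prove the main result.

**Theorem 1:** Let $2<p\le3$, and let $n$, $g$, $H$ and $\omega$ be arbitrary. Whenever the limit $s^*$ of Algorithm 1 is a second-order point, and in particular for almost every $s^0$,

$$\|s^j-s^*\|=O(j^{-1}),\qquad C(s^j)-C(s^*)=O(j^{-3}).$$

*Proof.* We may increase $\theta$ in (6). Then (8) gives $\beta\in(0,1/3]$ and $b>0$ with $\Lambda_j\le bE_j^\beta$ for large $j$. Apply Lemma 3 with $\delta=\beta/(2\kappa)$. By (5) and (10), there is $J$ such that, for all $j\ge J$,

$$\|s^{j+1}-s^j\|\le\kappa\big(\delta\Lambda_j+KE_j^{1/3}\big)\frac{E_j-E_{j+1}}{E_j},\tag{11}$$

$$\Lambda_j\le6\kappa KE_j^{1/3}+bE_j^\beta.\tag{12}$$

Insert (12) into (11) and sum with the help of (7). Since $6\kappa\delta\le1$, for all $j\ge J$ we get

$$\Lambda_j\le3\kappa K(6\kappa\delta+1)E_j^{1/3}+\frac{\kappa\delta}\beta\,bE_j^\beta\le6\kappa KE_j^{1/3}+\frac b2E_j^\beta.$$

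So $b$ can be halved in (12) without changing $J$. Repeating this removes the last term. Together with (10), we obtain

$$\|s^j-s^*\|\le6\kappa KE_j^{1/3},\qquad E_j^{2/3}\le2K\|\nabla C(s^j)\|,\qquad j\ge J.\tag{13}$$

Now (8) applies with $\theta=2/3$. The statement for almost every $s^0$ follows from Lemma 1. ∎

The rate was derived from (5) alone. It therefore holds for any sequence that has strictly decreasing values, satisfies (5) and converges to a second-order point.

For 3-thresholding itself, only two behaviours are possible.

**Theorem 2:** Let $p=3$. Whenever the limit $s^*$ of Algorithm 1 is a second-order point, either the convergence is R-linear, or

$$\|s^j-s^*\|\asymp j^{-1},\qquad\|\nabla C(s^j)\|\asymp j^{-2},\qquad C(s^j)-C(s^*)\asymp j^{-3}.$$

*Proof.* Put $d^j=s^j-s^*$, $r_j=\|d^j\|$ and $w_j=q(d^j)^{1/2}$. The seminorm $q(d)^{1/2}$ is equivalent to $\|Md\|$. Since $\nabla^2R$ is Lipschitz, $d^{j+1}=A_jd^j+O(r_j^2)$. By (9), there are $\lambda\in(0,1)$ and $c>0$ with

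$$w_{j+1}\le\lambda w_j+cr_j^2,\qquad r_{j+1}\ge r_j-c(w_j+r_j^2).\tag{14}$$

Theorem 1 then gives $w_j=O(j^{-2})$. Hence $\nabla C(s^j)=Md^j+O(r_j^2)=O(j^{-2})$.

Choose $\nu\in(\sqrt\lambda,1)$ and $\eta=(1-\nu)/(2c)$. For large $j$, the inequality $w_j\le\eta r_j$ implies $r_{j+1}\ge\nu r_j$, and then $w_{j+1}\le\eta r_{j+1}$. This leaves two cases.

If $w_j>\eta r_j$ for all large $j$, then $w_{j+1}\le(\lambda+o(1))w_j$, and the convergence is R-linear.

If $w_j\le\eta r_j$ for all large $j$, then $w_{j+1}/r_{j+1}^2\le\nu^{-2}(\lambda w_j/r_j^2+c)$, so $w_j=O(r_j^2)$. By (14), $1/r_{j+1}\le1/r_j+O(1)$. This gives the lower bound for $r_j$, and (13) gives the other two. ∎

Both cases occur: take $H\succ0$ for the first, and $g=0$, $H=0$, $s^0\neq0$ for the second.

## 4. The rate of convergence from the zero initial point

In this section, we show that the exceptional set in Theorem 1 can contain $s^0=0$.

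Let $E$ be any function that is analytic near $0$, and put $M=\nabla^2E(0)$. We say that $E$ has a *valley of order* $N\ge3$ if $\dim\ker M=1$ and some analytic curve $\gamma$ with $\gamma(0)=0$ satisfies

$$\nabla E(\gamma(t))=t^{N-1}v+O(t^N),\qquad v^\top\gamma'(0)>0.$$

Invertible linear changes of variables and positive multiples preserve this property. Let $V_+$ and $V_-$ be the positive and negative spectral subspaces of $M$. Consider the iteration

$$d^{j+1}=d^j-\mu\big(I+\Delta(d^j,d^0)\big)\nabla E(d^j),\tag{15}$$

where $\Delta$ is continuous near the origin and $\|\Delta(d,d')\|=O(\|d\|+\|d'\|)$. The next lemma adapts the classical center manifold argument to an iteration that depends on its own initial point.

**Lemma 4:** Suppose that $E$ has a valley of order $N$ and $A=I-\mu M\succ0$. Let $h\in V_+$. For all small $\varepsilon>0$, (15) has an orbit with

$$\|d^j\|\asymp j^{-1/(N-2)},\qquad\|d^j-\varepsilon A^jh\|\le3\varepsilon\quad(j\ge0).$$

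If $M\succeq0$, this rate holds for a nonempty open set of initial points.

*Proof.* The unit vector $k=\gamma'(0)/\|\gamma'(0)\|$ spans $\ker M$. Replace $\gamma(t)$ by $\gamma(t)-t^{N-1}M^\dagger v$, and reparametrize so that $k^\top\gamma(t)=t$. Then $\nabla E(\gamma(t))=at^{N-1}k+O(t^N)$ with $a>0$.

Write $d=\gamma(t)+y+z$ with $y\in V_+$ and $z\in V_-$, and put $b=\|y\|+t^{N-1}$. Suppose $t>0$, $\|z\|\le b$ and $d,d^0=O(\varepsilon)$. Then $\nabla E(d)=at^{N-1}k+M(y+z)+O(\varepsilon b)$ and $\gamma'(t)=k+O(\varepsilon)$. So one step of (15) gives

$$t^+=t-\mu at^{N-1}+O(\varepsilon b),\qquad y^+=Ay+O(\varepsilon b),\qquad z^+=Az+O(\varepsilon b).\tag{16}$$

Choose $0<\lambda<\nu<1$ such that $A$ on $V_+$ and $A^{-1}$ on $V_-$ have norms at most $\lambda$.

Let $\mathcal K$ be the set of sequences $\zeta=(\zeta_j)$ in $V_-$ with $\|\zeta_j\|\le\sqrt\varepsilon$. Given $\zeta\in\mathcal K$, define $d^j=\gamma(t_j)+y_j+z_j$ by

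$$t_0=\varepsilon,\quad y_0=\varepsilon h,\quad z_j=b_j\zeta_j,\quad t_{j+1}=t_j^+,\quad y_{j+1}=y_j^+.$$

We claim that

$$0<t_j\le2\varepsilon,\qquad\|y_j\|\le\|h\|\nu^jt_j+t_j^{N-1}.\tag{17}$$

If this holds up to index $j$, then (16) gives

$$t_{j+1}/t_j=1-(\mu a+O(\varepsilon))\,t_j^{N-2}+O(\varepsilon\nu^j)=1+O(\varepsilon).\tag{18}$$

Hence $0<t_{j+1}\le\varepsilon\prod_{i\le j}(1+O(\varepsilon\nu^i))\le2\varepsilon$. Also $\|y_{j+1}\|\le(\lambda+O(\varepsilon))(\|h\|\nu^jt_j+t_j^{N-1})$, which proves (17) at index $j+1$. The same estimates give $b_{j+1}\le(1+O(\varepsilon))b_j$.

Now define

$$\zeta_j'=\zeta_j+A^{-1}(z_{j+1}-z_j^+)/b_j=A^{-1}z_{j+1}/b_j+O(\varepsilon).$$

Then $\|\zeta_j'\|\le\lambda\sqrt\varepsilon+O(\varepsilon)\le\sqrt\varepsilon$. Each $\zeta_j'$ depends continuously on finitely many entries of $\zeta$. The set $\mathcal K$ is convex and compact in the product topology, so the Schauder–Tychonoff theorem provides a fixed point. There $z_{j+1}=z_j^+$ for all $j$, and $(d^j)$ is an orbit of (15).

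By (18),

$$t_{j+1}^{2-N}=(1+O(\varepsilon\nu^j))\,t_j^{2-N}+(N-2)\mu a+O(\varepsilon).$$

Hence $\|d^j\|\asymp t_j\asymp j^{-1/(N-2)}$. The second estimate follows from $t_j\le2\varepsilon$, $y_j=\varepsilon A^jh+O(\varepsilon^2)$ and $z_j=O(\varepsilon^{3/2})$.

If $V_-=\{0\}$, no fixed point is needed. The induction works with $h=0$ and $\varepsilon=t_0$ whenever $t_0>0$ is small and $\|y_0\|<t_0^{N-1}$. These conditions define an open set. ∎

The next theorem and (2) show that the worst-case exponent from zero is $2^{-\Theta(n)}$. The construction uses repeated squaring, the usual source of large Łojasiewicz exponents [15].

**Theorem 3:** Let $p=3$, $n\ge4$, $m=\lfloor n/2\rfloor$ and $\omega,\mu>0$. There are $g$ and $H$ with $\mu\|H\|<1$ such that Algorithm 1 with $\mu_j=\mu$ and $s^0=0$ satisfies

$$\|s^j-s^*\|\asymp j^{-1/(2^{m+1}-2)}.$$

*Proof.* We may take $n=2m$, since an extra coordinate with zero data stays at zero. For $u,v\in\mathbb R^m$, put

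$$F=\sum_{i=1}^m\big(v_iu_i^2+\tfrac13v_i^3\big)-\sum_{i=1}^{m-1}v_iu_{i+1}+\tfrac12v^\top Qv.$$

The nonzero entries of $Q$ are $Q_{11}=-3/2$, $Q_{1m}=Q_{m1}=3$, $Q_{mm}=-1$, and $Q_{ii}=3/2$ for $1<i<m$.

The kernel of $\nabla^2F(0)$ is the $u_1$-axis. By the implicit function theorem, there is an analytic curve through $0$ with $u_1=t$ on which all other partial derivatives vanish. With $u_{m+1}=0$, these equations read

$$v_{i-1}=2u_iv_i\quad(2\le i\le m),\qquad u_{i+1}=u_i^2+v_i^2+(Qv)_i\quad(1\le i\le m).$$

The first group gives $v_i=o(1)v_m$ for $i<m$. The last equation then gives $v_m=(1+o(1))u_m^2$, so $v=O(u_m^2)$. Descending from $i=m-1$, we get $u_{i+1}=(1+o(1))u_i^2$. Thus $u_i\sim t^{2^{i-1}}$, and

$$\partial F/\partial u_1=2u_1v_1=2^mu_1\cdots u_mv_m\sim2^mt^{2^{m+1}-1}.$$

So $F$ has a valley of order $N=2^{m+1}$.

In the orthonormal coordinates $d_i=(v_i+u_i)/\sqrt2$, $d_{m+i}=(v_i-u_i)/\sqrt2$, the cubic part of $F$ is $\frac{\sqrt2}3\sum_id_i^3$. The vector with $v=(1,\dots,1)$ and $u=(0,-\frac12,\dots,-\frac12)$ is an eigenvector of $\nabla^2F(0)$ with eigenvalue $2$. All its $d$-coordinates are positive.

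Rescaling $F$ and $d$ by positive factors, we obtain

$$E(d)=\tfrac12d^\top Md+\tfrac\omega6\sum_id_i^3,\qquad\mu\|M\|<1.$$

This function has a valley of order $N$. Moreover, $A=I-\mu M$ has an eigenvector $e$ with positive entries and eigenvalue $\lambda_0\in(0,1)$.

By the implicit function theorem, the equation

$$\Big(I+\frac{\mu\omega}2\operatorname{diag}(d^j+d^{j+1}-2d^0)\Big)(d^{j+1}-d^j)=-\mu\nabla E(d^j)\tag{19}$$

defines an iteration of the form (15) near the origin. Apply Lemma 4 with $h=-\rho e$, where $\rho(1-\lambda_0)\min_ie_i>6$, and put $s^j=d^j-d^0$. Then $s^0=0$ and

$$s_i^j\ge\varepsilon\rho(1-\lambda_0^j)e_i-6\varepsilon>0\qquad(j\ge1).$$

Finally, take $g=\nabla E(d^0)$ and $H=\nabla^2E(d^0)$. For small $\varepsilon$ we have $\mu\|H\|<1$. On the nonnegative orthant $\nabla C(s)=\nabla E(d^0+s)$, so (19) is exactly (4). Thus $(s^j)$ is the 3-thresholding sequence, its limit is $s^*=-d^0$, and $s^j-s^*=d^j$. ∎

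## 5. Sharpness results

We first record a consequence of Lemma 4. Let the step $\mu$ be constant, and let $R$ be any convex $C^2$ regularizer that is analytic near a second-order point $s^*$. Put $B_*=I+\mu\nabla^2R(s^*)$. In the variable $d=B_*^{1/2}(s-s^*)$, iteration (4) takes the form (15), with

$$A=B_*^{-1/2}(I-\mu H)B_*^{-1/2}\succ0.$$

So if $C(s^*+\cdot)$ has a valley of order $N$, then

$$\|s^j-s^*\|\asymp j^{-1/(N-2)}\quad\text{for a nonempty open set of }s^0.\tag{20}$$

For example, Theorem 1 fails for the Euclidean regularizer. The function $-s_2-\frac12s_1^2+\frac13\|s\|_2^3$ has Hessian $\operatorname{diag}(0,2)$ at $(0,1)$. Its gradient at $(t,1-t^2/4)$ is $(t^3/4,0)+O(t^4)$. Hence its proximal gradient iteration has error $\asymp j^{-1/2}$ on an open set of initial points.

The following theorem shows that $3$ is the largest power with a dimension-independent exponent.

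**Theorem 4:** Let $p>3$, $n\ge2$ and $\omega>0$. There are $g$ and $H$ such that, for every constant step $\mu$ with $\mu\|H\|<1$, Algorithm 1 satisfies $\|s^j-s^*\|\asymp j^{-1/(n-1)}$ on a nonempty open set of initial points.

*Proof.* For $\xi>0$, let $\psi(\xi)=\min_x\{\phi(x)+x^2/2-\xi x\}$, and let $\sigma(\xi)>0$ be the minimizer. Then

$$\psi'=-\sigma,\qquad\sigma'=(1+\omega\sigma^{p-2})^{-1},\qquad\sigma''=-\omega(p-2)\sigma^{p-3}(\sigma')^3.$$

Since $\sigma\sigma''=-(p-2)(\sigma')^2(1-\sigma')$, induction shows that $\sigma^{k-1}\sigma^{(k)}$ is a polynomial in $\sigma'$. Hence $\sigma^{(k)}\to0$ at infinity for $k\ge2$.

As $p>3$, the negative function $\sigma''$ also tends to zero at $0$. So $\sigma'''$ takes both signs. A function that takes both signs and vanishes at infinity is not monotone, so all higher derivatives take both signs too. Consequently, for each $k\ge3$, the quantity $c^k\psi^{(k)}(\xi)$ takes both signs for $\xi>0$ and $c=\pm1$.

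Let $N=n+1$. The vectors $(c^k\psi^{(k)}(\xi))_{k=3}^N$, with $\xi>0$ and $c\in\mathbb R$, generate $\mathbb R^{n-1}$ as a convex cone. Otherwise some nonzero linear functional would be nonnegative on all of them. Its last nonzero coefficient gives a contradiction as $|c|\to\infty$.

By Carathéodory's theorem, there are $\alpha_i>0$, $\xi_i>0$, $c_i\in\mathbb R$ and a polynomial $\pi$ of degree at most two with

$$\pi(t)+\phi(1+t)+\sum_{i=1}^{n-1}\alpha_i\psi(\xi_i+c_it)=t^N+O(t^{N+1}).$$

Here unused terms are given $c_i=0$. In the variables $s_i=\alpha_i^{1/p}x_i$ and $s_n=1+t$, the function

$$\pi(t)+\phi(1+t)+\sum_{i=1}^{n-1}\alpha_i\big[\phi(x_i)+x_i^2/2-(\xi_i+c_it)x_i\big]$$

has the form (3), up to an additive constant. On the curve $x_i=\sigma(\xi_i+c_it)$, its $x$-derivatives vanish and its $t$-derivative is $Nt^{N-1}+O(t^N)$. At $t=0$, the $x$-block of the Hessian is positive definite and its Schur complement is zero. This is a second-order point with a valley of order $N$, and (20) applies. ∎

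Our last result shows that Theorem 1 cannot be obtained by computing the Łojasiewicz exponent of the limit.

**Theorem 5:** There are a subproblem (1) with $n=9$ and a second-order point $s^*$ with the following properties.

(a) Inequality (6) fails near $s^*$ for every $\theta<11/16$. Thus (6) and (8) give at best $\|s^j-s^*\|=O(j^{-5/6})$.

(b) For every sufficiently small constant step, $s^*$ attracts a nonempty open set of initial points.

*Proof.* For $\xi=(u,y,z)$, define

$$L\xi=(z+y,\ z-y,\ -u+2z,\ -u-2z,\ -u+2y,\ -u-2y,\ u+2y,\ u-2y,\ 2^{1/3}u).$$

Let $M$ be the orthogonal projector whose kernel is the range of $L$. Take $\omega=6$, $s^*=(1,1,1,1,1,1,0,0,0)$ and $H=M-6\operatorname{diag}(s^*)$. Choose $g$ so that $s^*$ is stationary. For small $d$,

$$E(d)=C(s^*+d)-C(s^*)=\tfrac12d^\top Md+T(d),\qquad T(d)=\sum_{i\le6}d_i^3+\sum_{i>6}|d_i|^3.$$

For $|u|>2|y|$, the function $f(\xi)=T(L\xi)$ equals

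$$f=2z^3+6zy^2-24uz^2+(|u|-u)(4u^2+24y^2).$$

(a) At $d=L\xi-M\nabla T(L\xi)$, we have

$$E(d)=f(\xi)+O(\|\xi\|^4),\qquad\nabla E(d)=(I-M)\nabla T(L\xi)+O(\|\xi\|^3)=O(\|\nabla f(\xi)\|+\|\xi\|^3).$$

Take $\xi=(t^4,\alpha t^5,\alpha^2t^6/8)$ with $t\downarrow0$. Then $f\sim\frac38\alpha^4t^{16}$ and $\nabla f=(-24z^2,12yz,6z^2)=O(t^{11})$. For a large fixed $\alpha$, we get $E\asymp t^{16}$ and $\nabla E=O(t^{11})$. So (6) requires $\theta\ge11/16$.

(b) Write $d=L\xi+v$ with $L^\top B_*v=0$, so that $\|v\|$ is comparable to $\|Md\|$. The matrix $G=L^\top B_*L$ is diagonal and tends to $\operatorname{diag}(6+2^{2/3},18,10)$ as $\mu\to0$. For small $\mu$, the numbers

$$a_1=24/G_{11},\qquad a_2=96/G_{22},\qquad a_3=48/G_{33}$$

therefore satisfy $a_1<\min(a_2,a_3)$. Consider the open set

$$U=\{d:\ -\rho<u<0,\ \ \max(|y|,|z|)<\eta|u|,\ \ \|Md\|<Ku^2\}.$$

On $U$, multiplying (4) by $L^\top$ gives $G(\xi^+-\xi)=-\mu\nabla f(\xi)+O(|u|^3)$. Hence

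$$\xi_i^+=(1-\mu a_i|u|)\,\xi_i+O(\eta^2u^2)+O(|u|^3),\qquad i=1,2,3,$$

where only the last constant depends on $K$. For $i=2,3$, it follows that

$$\eta|u^+|-|\xi_i^+|\ge\mu(a_i-a_1)\eta u^2-O(\eta^2u^2)-O(|u|^3).$$

By the one-step estimate (14), $\|Md^+\|\le(\lambda K+c')u^2$, where $c'$ does not depend on $K$ once $\rho$ is small. Choose $K>c'/(1-\lambda)$, then $\eta$ small, then $\rho$ small. The set $U$ is then invariant, and $|u^+|\le|u|-\frac12\mu a_1u^2$ on it. So every orbit in $U$ tends to $0$. ∎

## 6. Conclusion

With steps fixed in advance in a compact subinterval of $(0,1/\|H\|)$, the 3-thresholding algorithm attains the convex rate $O(1/j)$ on every $\ell_3$-cubic subproblem, from almost every initial point. This property fails for the Euclidean cubic regularizer and for every separable power $p>3$. It can also fail at $s^0=0$, where the worst-case exponent is $2^{-\Theta(n)}$. An arbitrarily small random perturbation of $s^0$, drawn from a density, restores the rate with probability one. We have not estimated how many iterations pass before the asymptotic rate sets in.
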